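# Sample Complexity of Rank Recovery in Deep ReLU Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay pushes deep ReLU networks towards functions of low rank. On a finite sample this bias overshoots: at very large depth, minimizers have rank close to one, whatever the rank $k$ of the target. Jacot (2023a) argued that the true rank should be recovered at intermediate depths, but could exclude only competitors of rank one. This left two questions: (i) whether global minimizers provably recover the rank, and if so, (ii) up to which depth.

We answer both. With $N$ samples and regularization strength $\lambda$, the critical depth is
$$\Theta\big(\min\{\log N/\log k,\ \log(1/\lambda)\}\big),$$
with absolute constants. The constant in the first term tends to $1$ as $k$ grows. At all large depths below the threshold, almost every layer of every minimizer is close to a partial isometry of rank $k$. Above it, the $k$-th singular value of the learned Jacobian is exponentially small everywhere. The phenomenon also affects the test error. At any fixed depth $L$, minimum-norm interpolation of the identity map on $[0,1]^k$ does essentially no better than a constant predictor until it has $\widetilde\Omega(k^{L-1})$ samples, while $O(k^L)$ samples suffice.

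## 1 Introduction

A network trained with weight decay prefers functions that it can represent with small parameters. For linear networks of depth $L$, this preference is a Schatten quasi-norm, which tends to the matrix rank as $L$ grows (Dai et al., 2021). Jacot (2023a) found a nonlinear counterpart. If a function factors through $\mathbb R^k$ and has a Jacobian of rank $k$, then representing it costs $k$ per layer in the limit of large depth. Deep networks should therefore be able to discover the inner dimension of a task.

That result concerns functions known on their whole domain. A learner sees finitely many points, and any finite sample can be fitted by a function that factors through $\mathbb R$. For fixed $N$, the cost per layer of a minimizer thus tends to at most $1$ as $L\to\infty$.

**The Rank Recovery Problem.** Jacot (2023a) proposed that the true rank is recovered in a range of depths that grows with $N$, and left the proof open. The supporting theorem shows that interpolants which factor *exactly through one dimension* are too expensive once $N$ exceeds roughly $k^{L/2}$, for large $k$. It does not cover ranks $2,\dots,k-1$, or networks that are only approximately of low rank. Jacot (2023b) later proved that a network of near-minimal cost has a bottleneck of dimension $k$, *provided* that its Jacobian has a point where the product of $k$ singular values is bounded below. For a network fitted to finite data, this hypothesis is the part that was missing.

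**This Work: Locating the Threshold for Rank Recovery.** We prove that rank recovery occurs, and we determine where it stops. The results hold for arbitrary piecewise linear targets of rank $k$ and for networks of unrestricted width.

**Key Contributions**

- We show that minimizers underestimate the rank if $N\le (k/(30\log k))^L$ (§3). They also do so if $\lambda\ge e^{-L/40}$, however large the sample is (§4).
- We prove an information inequality for the weight-decay cost. It implies that approximating a rank-$k$ target to accuracy $e^{-L/2}$ costs as much as representing it exactly, up to an additive constant (§5.1).
- We prove that every minimizer recovers the rank if $N\ge L(e(k+1))^L$ and $\lambda\le e^{-L}$. For such $\lambda$ and smaller samples, the cost per layer is $\min\{k,N^{1/L}\}$ up to a logarithmic factor (§5.2).
- In a case study, we show that the number of samples that weight decay needs to learn the identity map is exponential in the depth (§5.3).

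Further related work and the origins of our techniques are discussed in Appendix A.

## 2 Background

### 2.1 ReLU Networks with Weight Decay

A network of depth $L$ has parameters $\theta=(W_\ell,b_\ell)_{\ell\le L}$ and arbitrary finite hidden widths. With $\rho(z)=\max(z,0)$, it computes
$$z_0=x,\qquad z_\ell=\rho(W_\ell z_{\ell-1}+b_\ell)\quad(\ell<L),\qquad F_\theta(x)=W_Lz_{L-1}+b_L .$$
Its *cost* is $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$. We write $\sigma_i(W)$ for the $i$-th largest singular value, which is zero beyond the rank. Vector norms are Euclidean and logarithms are natural.

Given a target $f$ and inputs $x_1,\dots,x_N$, the training error is $\widehat E(\theta)=\frac1N\sum_i\|F_\theta(x_i)-f(x_i)\|^2$. Jacot (2023a) studies the loss $\widehat E(\theta)+\frac\lambda L\|\theta\|^2$. We use its rescaling
$$\mathcal J(\theta)=\|\theta\|^2+\frac L\lambda\widehat E(\theta).$$
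The case $\lambda=0$ is minimum-norm interpolation: $\mathcal J(\theta)=\|\theta\|^2$ if $\widehat E(\theta)=0$, and $\mathcal J(\theta)=\infty$ otherwise. We call $\theta$ *optimal* if $\mathcal J(\theta)\le\inf\mathcal J+1$, where the infimum is over all networks of depth $L$. Every global minimizer is optimal.

### 2.2 Rank Recovery and Rank Collapse

The inputs are drawn independently from a distribution $\mu$ on $\Omega=[0,1]^d$ whose density lies between two positive constants. The target is $f=g\circ h$, where $h:\mathbb R^d\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^{d'}$ are continuous and piecewise linear with finitely many pieces. On some $d$-dimensional cube $Q\subseteq\Omega$, the target is affine with a Jacobian of rank $k\ge2$. In the terminology of Jacot (2023a), its Jacobian rank and its bottleneck rank both equal $k$.

After an affine change of the inner coordinates, we may assume $h(\Omega)\subseteq[0,1]^k$. The constants $C,c,L_0$ may depend on $f$, $\mu$ and any parameter declared fixed. They never depend on $L$, $N$ or $\lambda$.

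Both $g$ and $h$ are ReLU networks (Arora et al., 2018). Inserting identity layers of width $k$ between them represents $f$ at cost $kL+C$ (Jacot, 2023a). Hence, for $L\ge L_0$, every optimal $\theta$ satisfies
$$\|\theta\|^2\le kL+C,\qquad \widehat E(\theta)\le C\lambda. \tag{1}$$

Wherever it exists, the Jacobian $DF_\theta(x)$ is a product of the $W_\ell$ and of diagonal $0/1$ matrices. The product of the top $j$ singular values is submultiplicative (Horn & Johnson, 1991, Theorem 3.3.4). Together with the AM–GM inequality, this gives
$$\prod_{i\le j}\sigma_i(DF_\theta(x))\le\prod_{\ell\le L}\prod_{i\le j}\sigma_i(W_\ell)\le\Big(\frac{\|\theta\|^2}{jL}\Big)^{jL/2}. \tag{2}$$
The cost per layer therefore acts as an effective rank.

**Definition 2.1 (Collapse).** A network *collapses* if $\|\theta\|^2\le(k-\frac15)L$.

By (2), a collapsed network has $\sigma_k(DF_\theta(x))\le(1-\frac1{5k})^{L/2}$ at every point of differentiability.

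**Definition 2.2 (Recovery).** A network *recovers the rank* with constant $C$ if the following hold.

- **(R1)** Its layers are close to partial isometries of rank $k$:
$$\sum_{\ell\le L}\Big(\sum_{i\le k}(\sigma_i(W_\ell)-1)^2+\sum_{i>k}\sigma_i(W_\ell)^2\Big)\le C.$$
- **(R2)** Some $x\in\Omega$ has $\prod_{i\le k}\sigma_i(DF_\theta(x))\ge1/C$. Every point of differentiability has $\sigma_{k+1}(DF_\theta(x))\le(C/L)^{L/(2k+2)}$.
- **(R3)** It satisfies $\sup_{x\in\Omega}\|F_\theta(x)-f(x)\|\le e^{-L/(2d+3)}$.

For large $L$, collapse and recovery exclude each other.

## 3 Rank Collapse from Few Samples

The identity map on $[0,1]^k$ illustrates the mechanism. Copying all coordinates costs $k$ per layer. A competing network keeps only $m$ coordinates and a constant, and multiplies them by $\sqrt A$ in each layer, at cost $(m+1)A$. These coordinates suffice to tell the training points apart. The accumulated gain $A^{L/2}$ then pays for a lookup table in the last two layers. A table with $N$ entries needs a gain of only about $\sqrt N$, so the competitor wins when $N$ is below roughly $(k/m)^L$.

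Two lemmas make this precise. The first builds the table.

**Lemma 3.1.** Let $z_1,\dots,z_N\in[0,1]^m$ have pairwise distances at least $\delta\in(0,1]$. Let $y_1,\dots,y_N$ be vectors of norm at most $Y$, where $Y\ge1$. Put
$$P=48\,m^2\,Y\sqrt N\,\log(2N)/\delta^2 .$$
There are matrices $V,W$ with $\|V\|_F^2,\|W\|_F^2\le P$ such that $V\rho(W(z_i,1))=y_i$ for all $i$.

The second lemma supplies the gain. Biases are penalized, so the table cannot use large biases, and a constant must be amplified along with the signal. Define
$$\gamma(A)=\begin{cases}e\log A,&1\le A\le e,\\ A,&A\ge e.\end{cases}$$
This function is continuous and increasing, and $\gamma(A)\le A$.

**Lemma 3.2.** For $A\ge1$ and $n\ge1$, there are $n$ hidden layers that map every $z\in\mathbb R^m_{\ge0}$ to $A^{n/2}(z,1)$, at total cost at most $n(mA+\gamma(A))+e$.

Combining the lemmas bounds the cost of optimal networks in terms of $N^{1/L}$ alone.

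**Theorem 3.3.** Fix $\nu\ge1$ and $\varepsilon>0$. Let $L\ge L_0$, $N\le\nu^L$ and $\lambda\ge0$. With probability at least $1-C/L$, every optimal $\theta$ satisfies
$$\|\theta\|^2/L\le e\nu(8\log\nu+2)+\varepsilon .$$
If $\nu^9\le e$, it also satisfies $\|\theta\|^2/L\le\nu^9+9e\log\nu+\varepsilon$. In particular, with the same probability, every optimal network collapses when
$$N\le\nu_k^L,\qquad\text{where}\quad \nu_k=\max\Big\{e^{1/45},\ \frac{k}{30\log k}\Big\}.$$

The proofs are in Appendix B. For large $k$, collapse persists far beyond the $k^{L/2}$ samples that exclude interpolants of rank one.

## 4 Rank Collapse from Strong Regularization

One might hope that enough data always prevents collapse. For fixed $\lambda>0$ it does not. The network can round $j$ coordinates of $h(x)$ to a grid of mesh $1/M$, store them as the digits of a single number, and unpack them at the end. This saves $j-1$ channels, incurs a squared error of order $M^{-2}$, and needs a gain polynomial in $M$.

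**Theorem 4.1.** Fix $\beta,\varepsilon>0$ and $2\le j\le k$, and put $A=e^{\beta(3+5j/2)}$. Let $L\ge L_0$ and $\lambda\ge e^{-\beta L}$. For every sample in $\Omega$, of any size, every optimal $\theta$ satisfies
$$\|\theta\|^2/L\le k-j+A+\gamma(A)+\varepsilon .$$
In particular, every optimal network collapses when $\lambda\ge e^{-L/40}$.

The proof is in Appendix C. Taking $j=k$ and $\beta\to0$ shows that the cost per layer is at most $1+o(1)$ whenever $\log(1/\lambda)=o(L)$, uniformly in $N$. The range of good depths can thus grow with $N$ only if $\lambda$ tends to zero.

## 5 Making Weight Decay Recover the Rank

We now show that these are the only two obstructions. In §5.1 we prove that an accurate network cannot be cheap. In §5.2 we deduce rank recovery, and in §5.3 we turn to the test error.

### 5.1 Cost Lower Bounds via Information

Inequality (2) bounds the cost from below once we know the learned Jacobian. Closeness to $f$ says little about that Jacobian, since a network of cost $kL$ can have Lipschitz constant $k^{L/2}$. We therefore bound the amount of information needed to describe the output.

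**Lemma 5.1.** Let $X$ be a bounded random input, $\theta$ a network of depth $L$, and $t>0$. There are a random vector $U$ and a function $\phi$ such that
$$\mathbb E\|F_\theta(X)-\phi(U)\|^2\le t^{2L}\,\mathbb E\|X-\mathbb EX\|^2$$
and the mutual information satisfies
$$I(X;U)\le\sum_{\ell,i}\log_+\frac{\sigma_i(W_\ell)}t\le\frac{\|\theta\|^2}{2e\,t^2}.$$

The proof maintains an estimate of the current hidden layer. In each layer, it reveals just enough about the directions with singular value above $t$ to multiply the error by at most $t$.

At $t=e^{-1/2}$, the lemma describes the output to accuracy $O(e^{-L/2})$ with $\|\theta\|^2/2$ nats. A $k$-dimensional random vector needs $kL/2-O(1)$ nats at this accuracy, which matches the cost $kL+O(1)$ in (1). To state the consequence, define the truncated test error
$$\mathcal D(\theta)=\mathbb E_{x\sim\mu}\min\{\|F_\theta(x)-f(x)\|,1\}.$$

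**Proposition 5.2.** Fix $K>0$. Every network of depth $L$ with $\mathcal D(\theta)\le Ke^{-L/2}$ satisfies
$$\|\theta\|^2\ge kL-C+\sum_{\ell\le L}(\sigma_1(W_\ell)-1)_+^2 .$$

Both proofs are in Appendix D.1.

### 5.2 Recovery via Uniform Convergence

**Theorem 5.3.** Let $L\ge L_0$, and suppose that
$$N\ge L\,(e(k+1))^L\qquad\text{and}\qquad 0\le\lambda\le e^{-L}.$$
With probability at least $1-e^{-L}$, every optimal network recovers the rank, with a constant that depends only on $f$ and $\mu$.

A norm-based generalization bound first gives $\mathcal D(\theta)=O(e^{-L/2})$. Proposition 5.2 then leaves only a constant budget for singular values above $1$, which lowers the Lipschitz bound from $k^{L/2}$ to $e^{O(\sqrt L)}$. This turns small average error into small uniform error. Finally, a fixed-point argument produces a point with a nondegenerate Jacobian. The details are in Appendix D.2.

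Theorems 3.3, 4.1 and 5.3 together locate the critical depth.

**Corollary 5.4.** Let $L\ge L_0$. With probability at least $1-C/L$, every optimal network

- recovers the rank if $L\le\min\Big\{\dfrac{\log(N/L)}{\log(e(k+1))},\ \log\dfrac1\lambda\Big\}$;
- collapses if $L\ge\min\Big\{\dfrac{\log N}{\log\nu_k},\ 40\log\dfrac1\lambda\Big\}$.

Both denominators are within absolute constant factors of $\log k$, and both are $(1+o(1))\log k$ as $k\to\infty$. We can also describe the effective rank when the sample is too small.

**Corollary 5.5.** Fix $\nu\ge1$ and $\varepsilon>0$. Let $L\ge L_0$, $N=\lfloor\nu^L\rfloor$ and $\lambda\le e^{-L}$. With probability at least $1-C/L$, every optimal $\theta$ satisfies
$$\min\{k,\ \nu/e-1\}-\varepsilon\ \le\ \|\theta\|^2/L\ \le\ \min\{k,\ e\nu(8\log\nu+2)\}+\varepsilon .$$

### 5.3 Case Study: Learning the Identity Map

So far the target was fixed and the depth was large. The same tools give explicit bounds for all depths and dimensions. Let $f(x)=x$, let $X$ be uniform on $[0,1]^k$, and let $\operatorname{clip}$ be the projection onto this cube. Define
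$$\operatorname{err}(\theta)=\frac{12}k\,\mathbb E\|\operatorname{clip}F_\theta(X)-X\|^2 .$$
The best constant predictor has error $1$, and clipping can only reduce the error.

**Theorem 5.6.** There is an absolute constant $C$ such that the following holds for all $k,L\ge2$ and $N\ge1$, with $\lambda=0$. With probability at least $1-2/k$, every optimal $\theta$ satisfies
$$1-CL^{5/2}\log^2k\,\Big(\frac N{k^{L-1}}\Big)^{1/(2L)}\ \le\ \operatorname{err}(\theta)\ \le\ C\Big(\frac{L^2(k+1)^L}N\Big)^{1/3}.$$

The proof is in Appendix D.3. At fixed depth, the sample complexity lies between $\widetilde\Omega(k^{L-1})$ and $O(k^L)$. At depth $\lceil\log k\rceil$ it is superpolynomial in $k$, although $O(k^2)$ samples suffice at depth two.

## 6 Discussion

**Scope.** Our results concern global minimizers and near-minimizers, with noiseless labels. Gradient descent may reach other solutions. The collapse theorems use wide layers, whereas Theorem 5.3 applies to any network that satisfies (1). Three quantitative gaps remain: a factor $O(\log k)$ in the base of the sample threshold, the constant in front of $\log(1/\lambda)$, and a factor $\widetilde O(k)$ at fixed depth in Theorem 5.6.

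**Implications.** Generalization bounds based on products of Frobenius norms grow exponentially with depth, which is often blamed on worst-case analysis. Theorem 5.6 shows that the actual minimizers need exponentially many samples, even for a linear target. The cause is that weight decay charges for a channel additively over the layers, while the gain of that channel compounds. A low learned rank is therefore not, by itself, evidence that the task has low rank. Every bounded target can be fitted at effective rank $\widetilde O(N^{1/L})$.

## 7 Conclusion

We proved that weight decay recovers the rank of a nonlinear target at intermediate depths. For small enough regularization, this range ends at depth $\log N/\log k$, up to a factor that tends to $1$ for large $k$. Beyond it, memorizing the sample through a few amplified channels is cheaper than representing the target.

## References

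- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. *NeurIPS*, 2021.
- A. Douady, J. Oesterlé. Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris*, 1980.
- I. Dumer, M. Pinsker, V. Prelov. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inf. Theory*, 2004.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- R. Horn, C. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
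- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023a. arXiv:2209.15055.
- A. Jacot. Bottleneck structure in learned features: low-dimension vs regularity tradeoff. *NeurIPS*, 2023b. arXiv:2305.19008.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. *ICLR*, 2021.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
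- N. Timor, G. Vardi, O. Shamir. Implicit regularization towards rank minimization in ReLU networks. *ALT*, 2023.
- C. Zhang, S. Bengio, M. Hardt, M. Mozer, Y. Singer. Identity crisis: memorization and generalization under extreme overparameterization. *ICLR*, 2020.

## A Related Work

**Low-Rank Bias.** The closest works are Jacot (2023a; 2023b), from which we take the problem, the loss, and the arguments behind (1) and (2). The passage from a nondegenerate Jacobian to (R1) is also due to Jacot (2023b), and we repeat it for completeness. Timor et al. (2023) show that the weight matrices of very deep minimum-norm interpolants have low stable rank on average. Ongie & Parhi (2026) extend the Jacobian-rank lower bound on the limiting representation cost to Lipschitz functions. These works do not show that a minimizer on finite data attains the rank of the target.

**Sample Complexity and Depth.** Neyshabur et al. (2015) and Golowich et al. (2018) give upper and lower bounds on the complexity of norm-bounded classes. Our lower bound concerns the minimizer itself, for one fixed target. Parkinson et al. (2024) show that depth three can need exponentially fewer samples than depth two, and that no such separation holds in the opposite direction. Theorem 5.6 gives a reverse separation for vector outputs and growing depth. Zhang et al. (2020) observed experimentally that deep networks can fail to learn the identity.

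**Techniques.** Lemma 3.1 combines the convex description of shallow networks (Barron, 1993; Bach, 2017) with random Fourier features (Rahimi & Recht, 2007). Timor et al. (2023) also spread a gain over many narrow layers. Storing rounded coordinates as digits is the coding scheme of Park et al. (2021), and Jacot (2023b) discusses space-filling interpolants. The sum of logarithms in Lemma 5.1 is familiar from coverings of ellipsoids (Dumer et al., 2004), and iterating such coverings is a classical way to bound the dimension of attractors (Douady & Oesterlé, 1980). The facts from information theory that we use are in Cover & Thomas (2006).

## B Deferred Proofs in §3

### B.1 Proof of Lemma 3.1

Let $\mathcal K$ be the convex hull of the tuples $\big(v\,\rho(\langle w,(z_i,1)\rangle)\big)_{i\le N}$ with $\|v\|,\|w\|\le1$. It is compact, and its support function at $u=(u_i)_{i\le N}$ is
$$s(u)=\max_{\|w\|\le1}\Big\|\sum_iu_i\,\rho(\langle w,(z_i,1)\rangle)\Big\| .$$

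Put $r=\sqrt m$ and take $\omega\in\mathbb R^m\setminus\{0\}$. Let $\varphi(a)$ be either $\cos(\|\omega\|a)$ or $\sin(\|\omega\|a)$. For $|a|\le r$, Taylor's formula gives
$$\varphi(a)=\varphi(-r)\rho(1)+\varphi'(-r)\rho(a+r)+\int_{-r}^r\varphi''(b)\rho(a-b)\,db .$$
Apply this at $a_i=\langle\omega,z_i\rangle/\|\omega\|$. The constant term is a neuron of norm $1$, and the other neurons have norm at most $\sqrt2r$. Therefore
$$\Big\|\sum_iu_i\varphi(a_i)\Big\|\le\big(1+\sqrt2r\|\omega\|+2\sqrt2r^2\|\omega\|^2\big)s(u)\le4(1+m\|\omega\|^2)s(u). \tag{3}$$

Now draw $\omega\sim\mathcal N(0,\tau^2I_m)$ with $\tau^2=2\log(2N)/\delta^2\ge1$. The matrix with entries
$$G_{ij}=\mathbb E\cos\langle\omega,z_i-z_j\rangle=e^{-\tau^2\|z_i-z_j\|^2/2}$$
has unit diagonal and off-diagonal entries in $[0,1/(2N)]$, so $G\succeq I/2$. Square (3), add the sine and cosine versions, and take expectations:
$$\tfrac12\sum_i\|u_i\|^2\le\sum_{i,j}G_{ij}\langle u_i,u_j\rangle\le32\,s(u)^2\,\mathbb E(1+m\|\omega\|^2)^2\le288\,m^4\tau^4s(u)^2 .$$
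The last step uses $\mathbb E\|\omega\|^4=m(m+2)\tau^4\le3m^2\tau^4$ and $1+\sqrt3\le3$. By Cauchy–Schwarz,
$$\sum_i\langle u_i,y_i\rangle\le Y\sqrt N\cdot24m^2\tau^2s(u)=P\,s(u).$$

This holds for every $u$, so $(y_i)_i\in P\mathcal K$. Hence $y_i=\sum_a\alpha_av_a\rho(\langle w_a,(z_i,1)\rangle)$ for a finite family with $\alpha_a\ge0$ and $\sum_a\alpha_a=P$. Let $V$ have columns $\sqrt{\alpha_a}v_a$, and let $W$ have rows $\sqrt{\alpha_a}w_a$. ∎

### B.2 Proof of Lemma 3.2

Multiply $z$ by $\sqrt A\,I_m$ in each layer, at total cost $nmA$. For the constant, let $T=n$ if $A\ge e$, and let $T=\max\{1,\lceil n\log A\rceil\}\le n$ otherwise. Put $a=A^{n/(2T)}$. In layer $n-T+1$, create a neuron with zero weights and bias $a$, and multiply it by $a$ in every later layer.

This neuron ends with value $A^{n/2}$ and costs $Ta^2$ in total. In the first case $Ta^2=nA$. In the second case $a^2\le e$, so $Ta^2\le en\log A+e$. ∎

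### B.3 Proof of Theorem 3.3

Let $m\le d$, and let $z_i$ consist of the first $m$ coordinates of $x_i$. Suppose that the $z_i$ are $\delta$-separated. Apply Lemma 3.1 with $y_i=f(x_i)$, and put $A=P^{2/L}$.

Use Lemma 3.2 for the first $L-2$ layers. Follow them with the matrices $\sqrt{A/P}\,W$ and $\sqrt{A/P}\,V$, each of cost at most $A$. If $L=2$, the last column of the first matrix serves as the bias. By homogeneity, the output at $x_i$ is $(A^{L/2}/P)y_i=y_i$. Thus, for every $L\ge2$ and $\lambda\ge0$, every optimal $\theta$ satisfies
$$\|\theta\|^2\le L\big(mA+\gamma(A)\big)+e+1,\qquad A=P^{2/L}. \tag{4}$$

If the density of $\mu$ is at most $p$, separation fails with probability at most $\binom N2p(2\delta)^m$. Choose $\delta=\frac12(L\nu^{2L})^{-1/m}$. The failure probability is then at most $p/L$, and $P\le L^{O(1)}\nu^{L(1/2+4/m)}$. Hence $A\le\nu^{1+8/m}+o(1)$.

For the first bound, take $m=\max\{1,\lceil8\log\nu\rceil\}$. Then $\nu^{8/m}\le e$ and $m+1\le8\log\nu+2$, so (4) gives the claim. If this $m$ exceeds $d$, the claimed bound exceeds $k$ and follows from (1). For the second bound, take $m=1$.

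It remains to check collapse. At $\nu=e^{1/45}$, the second bound is $e^{1/5}+e/5+\varepsilon$, and $e^{1/5}+e/5<1.77<k-\frac15$. At $\nu=k/(30\log k)\ge1$, we have $8\log\nu+2\le8\log k$. The first bound is then at most $(8e/30)k+\varepsilon<0.73k+\varepsilon$. In both cases $\varepsilon=0.01$ gives collapse. ∎

## C Deferred Proofs in §4

We prove Theorem 4.1 by building a competitor. Let $M=\lceil(Le^{\beta L})^{1/2}\rceil$, and write $u=h(x)\in[0,1]^k$.

**Rounding.** For a shift $s\in\{0,\dots,M^2-1\}$, define
$$q_s(v)=M^3\sum_{a=0}^{M-1}\Big[\rho\Big(v-\frac aM-\frac s{M^3}\Big)-\rho\Big(v-\frac aM-\frac{s+1}{M^3}\Big)\Big].$$
This staircase has $M$ open ramps of width $M^{-3}$. If $v\in[0,1]$ lies on no ramp, then $q_s(v)\in\{0,\dots,M\}$ and $|q_s(v)/M-v|\le1/M$.

Call a sample *bad* if one of $u_1,\dots,u_j$ lies on a ramp. Different shifts have disjoint ramps, so each sample is bad for at most $j$ shifts. Fix a shift for which the fraction of bad samples is at most $j/M^2$.

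**Packing.** Let $z=\sum_{i\le j}q_s(u_i)(M+1)^{-i}\in[0,1]$. Two layers compute $z$, with costs at most $4jM$ and $2jM^5$. Put $P_1=3jM^3$. After rescaling, the two layers compute $z/P_1$ at total cost at most $2$.

**Unpacking.** The $(M+1)^j$ digit strings give values of $z$ that are $(M+1)^{-j}$-separated. Apply Lemma 3.1 with $m=1$ and $Y=\sqrt j$ to map each value to its digit string divided by $M$. This gives matrices $V,W$ with a bound $P_2$ satisfying $\log P_2=\frac{5j}2\log M+O(\log\log M)$.

**Assembly.** We concatenate five blocks:

1. a fixed network for $h$;
2. the two packing layers;
3. $n$ layers from Lemma 3.2 with parameter $A_L=(P_1P_2)^{2/n}$, whose output is $P_2(z,P_1)$;
4. the layer $W/\sqrt{P_2}$, with its last column divided by $P_1$, and then the layer $V/\sqrt{P_2}$;
5. a fixed network for $g\circ\operatorname{clip}$, where $\operatorname{clip}$ projects onto $[0,1]^k$.

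The coordinates $u_{j+1},\dots,u_k$ pass alongside blocks 2–4 at cost $k-j$ per layer. Choose $n=L-O(1)$ so that the depth is $L$. Block 4 costs at most $2$, so the total cost is at most $L(k-j+A_L+\gamma(A_L))+C$. Moreover, $A_L\to e^{\beta(3+5j/2)}=A$.

On a good sample, block 4 returns the nonnegative numbers $q_s(u_i)/M$, and the final error is at most $C/M$ because $g$ is Lipschitz. On a bad sample, the error is at most the diameter of $g([0,1]^k)$. Thus $\widehat E\le C/M^2$ and $(L/\lambda)\widehat E\le C$.

An optimal $\theta$ has $\|\theta\|^2\le\inf\mathcal J+1$, which proves the bound. For $j=2$ and $\beta=1/40$, we have $A+\gamma(A)=e^{1/5}+e/5<1.77$, and collapse follows. ∎

## D Deferred Proofs in §5

### D.1 Proofs of Lemma 5.1 and Proposition 5.2

We write $H$ for differential entropy.

*Proof of Lemma 5.1.* Let $Z_\ell$ be the output of layer $\ell$, so that $Z_0=X$ and $Z_L=F_\theta(X)$. We construct random vectors $U_\ell$ and estimates $\widehat Z_\ell$ that are functions of $U_\ell$. Start with a constant $U_0$ and with $\widehat Z_0=\mathbb EX$.

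Take a singular value decomposition $W_\ell=\sum_i\sigma_ia_iv_i^\top$, and put
$$E_i=\langle v_i,Z_{\ell-1}-\widehat Z_{\ell-1}\rangle,\qquad d_i=\mathbb EE_i^2,\qquad s_i=\sigma_i^2/t^2 .$$
Call $i$ *active* if $s_i>1$ and $d_i>0$. For each active $i$, draw a fresh independent centered Gaussian $\xi_i$ of variance $d_i/(s_i-1)$. Set $T_i=E_i+\xi_i$ and $\widehat E_i=(1-1/s_i)T_i$. Then
$$\mathbb E(E_i-\widehat E_i)^2=\frac{d_i}{s_i^2}+\frac{(s_i-1)d_i}{s_i^2}=\frac{d_i}{s_i}.$$
For inactive $i$, set $\widehat E_i=0$. In both cases $\sigma_i^2\,\mathbb E(E_i-\widehat E_i)^2\le t^2d_i$.

Let $T$ collect the active $T_i$, and define
$$U_\ell=(U_{\ell-1},T),\qquad\widehat Z_\ell=\rho\Big(W_\ell\widehat Z_{\ell-1}+b_\ell+\sum_i\sigma_i\widehat E_ia_i\Big),$$
omitting $\rho$ when $\ell=L$. The map $\rho$ is $1$-Lipschitz, and both families of singular vectors are orthonormal. Therefore
$$\mathbb E\|Z_\ell-\widehat Z_\ell\|^2\le t^2\sum_id_i\le t^2\,\mathbb E\|Z_{\ell-1}-\widehat Z_{\ell-1}\|^2 .$$

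Given $X$ and $U_{\ell-1}$, the only randomness in $T$ is $\xi$. Gaussians maximize entropy for a given second moment, so
$$I(X;T\mid U_{\ell-1})=H(T\mid U_{\ell-1})-H(\xi)\le\sum_{i\text{ active}}\frac12\log\frac{\mathbb ET_i^2}{\mathbb E\xi_i^2}=\sum_{i\text{ active}}\frac12\log s_i .$$
Take $U=U_L$ and $\phi(U)=\widehat Z_L$. The chain rule gives the first information bound. The second follows from $\log s\le s/e$. ∎

*Proof of Proposition 5.2.* Let $X$ be uniform on $Q$, and apply Lemma 5.1 with $t=e^{-1/2}$. Let $\Pi$ be the projection onto a fixed ball containing $f(\Omega)$. It is $1$-Lipschitz, and $\|\Pi F_\theta-f\|\le C\min\{\|F_\theta-f\|,1\}$ on $\Omega$. Since the density of $\mu$ is bounded below,
$$\mathbb E\|f(X)-\Pi\phi(U)\|\le C\mathcal D(\theta)+\sqrt d\,e^{-L/2}\le Ce^{-L/2}.$$

Let $J_0$ be the Jacobian of $f$ on $Q$. Let $O\in\mathbb R^{k\times d'}$ have orthonormal rows spanning the range of $J_0$. The vector $Y=Of(X)$ is the image of $X$ under a surjective affine map. It has a bounded density with compact support, so $H(Y)$ is a finite constant.

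A real random variable with first absolute moment at most $a$ has entropy at most $\log(2ea)$. Apply this to each coordinate of $Y-O\Pi\phi(U)$. We obtain $H(Y\mid U)\le-kL/2+C$, and hence
$$I(X;U)\ge I(Y;U)\ge kL/2-C .$$

On the other hand, every $\sigma\ge0$ satisfies
$$2\log_+(\sqrt e\,\sigma)\le\sigma^2-(\sigma-1)_+^2 .$$
For $\sigma\le1$ this follows from $1+\log\sigma^2\le\sigma^2$, and for $\sigma\ge1$ from $\log\sigma\le\sigma-1$. Lemma 5.1 therefore gives $2I(X;U)\le\|\theta\|^2-\sum_\ell(\sigma_1(W_\ell)-1)_+^2$. Comparing the two bounds proves the claim. ∎

### D.2 Proofs of Theorem 5.3 and Corollary 5.5

We use Theorem 1 of Golowich et al. (2018). Consider scalar, bias-free ReLU networks of depth $L$ with $\|W_\ell\|_F\le M_\ell$, on $N$ inputs of norm at most $r$. Whatever the widths, their empirical Rademacher complexity is at most
$$r\,(\sqrt{2L\log2}+1)\prod_\ell M_\ell\big/\sqrt N .$$

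For a scalar network with biases, define
$$B(\theta)^2=(\|W_L\|_F^2+b_L^2)\prod_{\ell<L}(1+\|W_\ell\|_F^2+\|b_\ell\|^2).$$

**Lemma D.1.** Fix a measurable $y:\Omega\to\mathbb R$, a bound $B>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every scalar network of depth $L$ with $B(\theta)\le B$ satisfies
$$\mathbb E_\mu\min\{|F_\theta-y|,1\}\le\frac1N\sum_i|F_\theta(x_i)-y(x_i)|+5B\sqrt{\frac{(d+1)L}N}+\sqrt{\frac{\log(1/\eta)}{2N}} .$$

*Proof.* Append a coordinate equal to $1$ to the input and to every hidden layer. This gives a bias-free network on inputs of norm at most $\sqrt{d+1}$, whose Frobenius norms have product $B(\theta)$. By homogeneity, we may assume that each norm is at most $B^{1/L}$.

The Rademacher complexity is thus at most $2.5B\sqrt{(d+1)L/N}$. The classes are nested as the widths grow, so this bound also holds for their union. The loss is $1$-Lipschitz and takes values in $[0,1]$. The contraction lemma and the standard Rademacher bound (Mohri et al., 2018, Lemma 5.7 and Theorem 3.3) finish the proof. ∎

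If $\|\theta\|^2\le S$, then by AM–GM each output coordinate is a scalar network with $B^2\le(1+S/L)^L$. Apply Lemma D.1 to each coordinate with $\eta=e^{-L}/d'$, and sum. For any given $S$, with probability at least $1-e^{-L}$,
$$\mathcal D(\theta)\le C\sqrt{\widehat E(\theta)}+C\sqrt{L(1+S/L)^L/N}\qquad\text{whenever }\|\theta\|^2\le S. \tag{5}$$

*Proof of Theorem 5.3.* Work on the event (5) with $S=kL+C$ from (1), and let $\theta$ be optimal.

**Step 1: average error.** We have $(1+S/L)^L\le C(k+1)^L$ and $\widehat E(\theta)\le Ce^{-L}$. The assumption on $N$ gives $\mathcal D(\theta)\le Ce^{-L/2}$.

**Step 2: Lipschitz constant.** Proposition 5.2 and (1) give $\sum_\ell(\sigma_1(W_\ell)-1)_+^2\le C$. By Cauchy–Schwarz,
$$\operatorname{Lip}(F_\theta)\le\prod_\ell\sigma_1(W_\ell)\le\exp\Big(\sum_\ell(\sigma_1(W_\ell)-1)_+\Big)\le e^{C\sqrt L}.$$

**Step 3: uniform error.** The function $\min\{\|F_\theta-f\|,1\}$ is $\Lambda$-Lipschitz with $\Lambda=e^{C\sqrt L}\ge1$. Suppose that it takes the value $s$ at a point of $\Omega$. It is then at least $s/2$ within distance $s/(2\Lambda)$ of that point, on a set of $\mu$-measure at least $c(s/\Lambda)^d$. Step 1 gives $s^{d+1}\le C\Lambda^de^{-L/2}$. For $L\ge L_0$ this implies $s\le e^{-L/(2d+3)}<1$, which proves (R3).

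**Step 4: a nondegenerate Jacobian.** Let $O$ and $J_0$ be as in the proof of Proposition 5.2, and let $R$ be a right inverse of $OJ_0$. Let $x_0$ be the center of $Q$. Fix $r>0$ such that $x_0+Ru$ is interior to $Q$ for all $u$ in the closed ball $B_r\subset\mathbb R^k$. Define
$$G(u)=O\big(F_\theta(x_0+Ru)-f(x_0)\big).$$

By (R3), $\|G(u)-u\|\le r/2$ on $B_r$ when $L\ge L_0$. For each $v\in B_{r/2}$, the continuous map $u\mapsto v+u-G(u)$ sends $B_r$ into itself. By Brouwer's theorem it has a fixed point. Hence $G(B_r)\supseteq B_{r/2}$.

Cover $\mathbb R^d$ by finitely many closed, full-dimensional polyhedra on which $F_\theta$ is affine. Partition $B_r$ according to the first polyhedron that contains $x_0+Ru$. On the part whose polyhedron has Jacobian $J$, the map $G$ multiplies volume by $|\det(OJR)|$. Some nonempty part must therefore have $|\det(OJR)|\ge2^{-k}$.

The corresponding polyhedron meets the interior of $Q$, so it has an interior point $x\in Q$. At this point,
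$$\prod_{i\le k}\sigma_i(DF_\theta(x))\ge(2\sigma_1(R))^{-k}. \tag{6}$$

**Step 5: the layers.** Let $\Delta=\prod_\ell\prod_{i\le k}\sigma_i(W_\ell)$. By (1), (2) and (6), we have $1/C\le\Delta\le C$. Since $(\sigma-1)^2\le\sigma^2-1-2\log\sigma$ for $\sigma>0$, the left side of (R1) is at most
$$\|\theta\|^2-kL-2\log\Delta\le C .$$
This proves (R1).

In particular, $\sum_\ell\sigma_{k+1}(W_\ell)^2\le C$. By (2) and AM–GM, every point of differentiability satisfies
$$\sigma_{k+1}(DF_\theta(x))^{k+1}\le\Delta\prod_\ell\sigma_{k+1}(W_\ell)\le C(C/L)^{L/2}.$$
After enlarging $C$, this and (6) prove (R2). ∎

*Proof of Corollary 5.5.* The upper bound follows from (1) and Theorem 3.3. For the lower bound, let $a=\min\{k,\nu/e-1\}-\varepsilon$. We may assume $a>0$. Then $e(a+1)<\nu$, so $N\ge L(e(a+1))^L$ for large $L$.

Work on the event (5) with $S=aL$. An optimal $\theta$ with $\|\theta\|^2\le aL$ would have $\mathcal D(\theta)\le Ce^{-L/2}$. Proposition 5.2 would then give $aL\ge kL-C$, which is false for large $L$. ∎

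### D.3 Proof of Theorem 5.6

All constants in this proof are absolute.

**Cheap networks have large error.** We first show that, for $0<\varepsilon<1/5$,
$$\|\theta\|^2\le\varepsilon^2k\quad\Longrightarrow\quad\operatorname{err}(\theta)\ge1-5\varepsilon . \tag{7}$$
Apply Lemma 5.1 with $t^2=\varepsilon$. Then $I(X;U)\le\varepsilon k/(2e)$. Since $L\ge2$,
$$\mathbb E\|\operatorname{clip}F_\theta(X)-\operatorname{clip}\phi(U)\|^2\le\varepsilon^2k/12 .$$

The coordinates of $X$ are independent, so $\sum_jI(X_j;U)\le I(X;U)$. They lie in $[0,1]$, so Pinsker's inequality gives $\operatorname{Var}(\mathbb E[X_j\mid U])\le I(X_j;U)/2$. Every estimate of $X$ from $U$ therefore has mean squared error at least
$$\frac k{12}-\frac{I(X;U)}2\ge\frac k{12}\Big(1-\frac{3\varepsilon}e\Big).$$
The triangle inequality in $L^2$ gives $\sqrt{\operatorname{err}(\theta)}\ge\sqrt{1-3\varepsilon/e}-\varepsilon\ge1-2.5\varepsilon$, which proves (7). The implication is trivial for $\varepsilon\ge1/5$.

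**Lower bound.** Let $m=\lceil L\log k\rceil\le2L\log k$. If $N>k^{L-1}$ or $m>k$, the claimed lower bound is negative for $C\ge1$. Assume that neither holds.

Take $\delta=1/(2e^2)$. The first $m$ coordinates of the samples fail to be $\delta$-separated with probability at most $N^2e^{-2m}\le k^{-2}$. With $Y=\sqrt k$ and $\log(2N)\le m$, Lemma 3.1 has $P\le Cm^3\sqrt{kN}$. By (4) and $L\ge2$, every optimal $\theta$ satisfies
$$\|\theta\|^2\le CLm^4(kN)^{1/L}\le CL^5\log^4k\cdot k\,(N/k^{L-1})^{1/L}.$$
Now apply (7).

**Upper bound.** Let $\zeta=L^2(k+1)^L/N$. We may assume $\zeta\le1$, because $\operatorname{err}\le12$. Put $\varepsilon=\zeta^{1/3}$.

The network with $W_\ell=I_k$ and zero biases interpolates, so an optimal $\theta$ has cost at most $kL+1$. By AM–GM,
$$\prod_{\ell<L}(1+\|W_\ell\|_F^2+\|b_\ell\|^2)\le\Big(\frac{(k+1)L}{L-1}\Big)^{L-1}\le e(k+1)^{L-1}.$$
All but at most $\varepsilon k$ rows of $(W_L,b_L)$ have squared norm at most $2L/\varepsilon$. Each such row defines a scalar network with $B^2\le2eL(k+1)^{L-1}/\varepsilon$.

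Apply Lemma D.1 with this bound to each of the $k$ coordinate functions, with $\eta=k^{-2}$. The training errors vanish. With probability at least $1-1/k$, each such row $j$ satisfies
$$\mathbb E\big(\operatorname{clip}F_\theta(X)-X\big)_j^2\le\mathbb E\min\{|F_\theta(X)_j-X_j|,1\}\le C\sqrt{\zeta/\varepsilon}.$$
Every other row contributes at most $1$. Hence $\operatorname{err}(\theta)\le12(\varepsilon+C\sqrt{\zeta/\varepsilon})\le C\zeta^{1/3}$. The two failure probabilities sum to at most $2/k$. ∎
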